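\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\d}{\mathrm d}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title[Weak transport risk measures over an infinite horizon]{Risk measures based on weak optimal transport\\ over an infinite horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

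\begin{document}

\begin{abstract}
In this paper, we consider convex risk measures whose penalty is the accumulated cost of an infinite sequence of weak transports. In a first step, we extend the one-period representation theorem of Kupper, Nendel, and Sgarabottolo to this situation. For every upper semianalytic loss on the path space that is bounded from below, the risk is the integral of a transform of the loss, which is built from the one-period $C$-transform alone. The cost is merely Borel measurable, no convexity, compactness, or domination is needed, and the associated dual problem has a Borel minimizer. In a second step, we derive a pathwise duality for constraints on the total cost, which covers causal Wasserstein balls on sequence spaces. In a last step, we characterize the costs for which the risk is the limit of its finite-horizon truncations. A homogeneous cost has this property if and only if it dominates a multiple of the squared Hellinger distance, which rules out Wasserstein costs on $\R^d$.
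\end{abstract}

\maketitle

\section{Introduction}

The distribution of a risk factor is rarely known exactly, and if the risk factor evolves in time, a new modeling error can occur at every date. Convex risk measures, cf.\ \cite{FS}, account for such errors by evaluating a loss under many models and charging each model with a penalty. Positions without a fixed maturity, such as perpetual claims, ruin events, or long-run averages, are particularly delicate. Here, infinitely many small errors can have a finite total penalty and still change the law of the loss completely.

Penalties given by transport costs are attractive because they lead to explicit formulas, see \cite{BDT,BM,ZYG}. Kupper, Nendel, and Sgarabottolo \cite{KNS} treat the weak transport costs of \cite{GRST}; we refer to \cite{BPRS} for the duality theory of such costs. For Borel spaces $X,Y$, a reference measure $\mu$ on $X$, and a Borel cost $C\colon X\times\cP(Y)\to[0,\infty]$ that vanishes along some kernel, their main result \cite[Theorem 2.1]{KNS} states that
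\begin{equation}\label{eq:static}
\sup_{\nu\in\cP(Y)}\bigg(\int f\,\d\nu-\inf_{\kappa\colon\mu\kappa=\nu}\int_X C\big(x,\kappa(x)\big)\,\mu(\d x)\bigg)=\int_X f^C\,\d\mu
\end{equation}
for suitably integrable Borel losses $f$, where $f^C(x)=\sup_{\vartheta\in\cP(Y)}\big(\int f\,\d\vartheta-C(x,\vartheta)\big)$. Over finitely many periods, formulas of this type can be iterated backwards. For causal transport, this is done by Jiang \cite[Theorem 4.2]{Jiang}, see also \cite{MW} for bicausal constraints. Over an infinite horizon, there is no terminal date at which the recursion could start. Representations of convex risk measures on path spaces therefore typically rely on a dominating measure \cite{FP} or on a continuity assumption \cite{CK,DKN}. Neither is available for general Borel costs.

Our aim is to extend \eqref{eq:static} to infinitely many periods without further regularity of the cost. After each history $h=(x,y_1,\dots,y_n)$, a distribution $\vartheta$ for the next state is chosen at the cost $C(h,\vartheta)$. The penalty $\alpha(\nu)$ of a law $\nu$ on $Y^\N$ is the least expected total cost at which $\nu$ can be generated from $\mu$, and $\rho(f)=\sup_\nu\big(\int f\,\d\nu-\alpha(\nu)\big)$. One can regard this as a one-period problem with target space $Y^\N$, but the resulting transform is again a supremum over laws of whole paths. Standard dynamic programming, cf.\ \cite{BS,NvH}, leads to the equation $V^C=V$. This equation is solved by every constant and does not determine the value.

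In a first step, we identify the correct solution. We call a Borel function $V$ of the history a reserve if it is bounded from below and satisfies $V^C\le V$. Let $\cV(f)$ be the set of all reserves whose limit inferior dominates $f$, except on a set of paths along which another reserve explodes. Theorem \ref{thm:main} shows that
\[
\rho(f)=\int_X f^{[C]}\,\d\mu=\min_{V\in\cV(f)}\int_X V\,\d\mu,\qquad\text{where}\quad f^{[C]}:=\inf_{V\in\cV(f)}V,
\]
for every upper semianalytic loss $f$ that is bounded from below. The definition of $f^{[C]}$ involves neither $\mu$ nor any measure on the path space. If $\rho(\lambda f)<\infty$ for some $\lambda>1$, the exceptional set can be removed, with the minimum replaced by an infimum. The condition $\rho(f)<\infty$ is not sufficient for this. Formula \eqref{eq:static} is recovered, for all losses admitted in \cite{KNS}, in Corollary \ref{cor:static}.

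In a second step, we replace the penalty by a constraint $\alpha(\nu)\le r$, which couples all dates. We obtain a duality without exceptional set and without integrability conditions, see Theorem \ref{thm:ball}. For additive costs and losses that are bounded from below, this carries the discrete-time duality of \cite{Jiang} for causal transport balls over to an infinite horizon. In a last step, we determine when $\rho(f)$ is simply a limit of finitely iterated $C$-transforms. Theorem \ref{thm:hellinger} gives a necessary and sufficient condition in the spirit of Kakutani's dichotomy \cite{Kak}.

The closest infinite-horizon results come from gambling theory and game-theoretic probability. For costs with values in $\{0,\infty\}$, Maitra, Purves, and Sudderth \cite{MPS} prove that the maximal probability of an analytic set of paths can be approximated from above by means of Borel stopping times. For such costs on finite state spaces, T'Joens and De Bock \cite{TD} prove a pathwise supermartingale duality for all Borel losses that are bounded from below. Maitra and Sudderth \cite{MS} allow for running costs, but not for a loss that depends on the whole path, and obtain the value by a transfinite iteration. Our proof borrows three tools from this circle of ideas: Choquet's approximation of analytic sets, an upcrossing argument as in \cite{SVT}, and Moschovakis' theorem on inductive definitions \cite[Section 7C]{Mos}. Finite costs do, however, change the picture. They depend on the chosen distributions, which a reserve does not observe, and their sum is unbounded, so that they cannot be absorbed into a loss that is bounded from below. In fact, the analogue of the duality in \cite{TD} is false for finite costs, even if $Y$ has three points, see Example \ref{ex:gap}.

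The paper proceeds as follows. Section \ref{sec:main} contains the setup and the representation of $\rho$. Section \ref{sec:ball} deals with budget constraints. In Section \ref{sec:examples}, we discuss causal transport and martingale constraints, and show that the hypotheses on the loss cannot be dropped. Finally, Section \ref{sec:approx} is devoted to finite-horizon approximations.

\subsection*{Notation.}
For a Borel space $S$, always assumed to be nonempty, $\cP(S)$ is the Borel space of probability measures on $S$, and $\ker(S,T)$ is the set of Borel kernels from $S$ to a Borel space $T$. Universally measurable functions are integrated with respect to the completion of a measure, without change of notation. As in \cite{KNS}, we use the conventions $\infty-\infty=-\infty$ and $\inf\emptyset=\infty$.

A function $g\colon S\to[-\infty,\infty]$ is upper semianalytic if $\{g>r\}$ is analytic for all $r\in\R$. This includes all Borel functions. For an upper semianalytic function $g$ on $S\times T$ and $g^*(s):=\sup_{t\in T}g(s,t)$, we use the following facts from \cite[Propositions 7.47, 7.48, 7.50, and Lemma 7.27]{BS}.
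\begin{enumerate}
\item[(S1)] The functions $g^*$ and $(s,\vartheta)\mapsto\int_Tg(s,t)\,\vartheta(\d t)$ are upper semianalytic.
\item[(S2)] For $\eta\in\cP(S)$ and $\eps>0$, there is a Borel map $t\colon S\to T$ such that, for $\eta$-almost all $s$, we have $g(s,t(s))\ge g^*(s)-\eps$ if $g^*(s)<\infty$, and $g(s,t(s))\ge1/\eps$ otherwise.
\end{enumerate}

\section{Sequential weak transport penalties}\label{sec:main}

Let $X,Y$ be Borel spaces and $\mu\in\cP(X)$. We consider the spaces of histories and paths
\[
H_n:=X\times Y^n,\qquad H:=\bigsqcup_{n\ge0}H_n,\qquad\Omega:=X\times Y^\N.
\]
For $\omega=(x,y_1,y_2,\dots)\in\Omega$, let $\omega^n:=(x,y_1,\dots,y_n)$. The history $h$ followed by $y\in Y$ is denoted by $hy$. Throughout, $C\colon H\times\cP(Y)\to[0,\infty]$ is Borel measurable, and there is a kernel $\kappa_0\in\ker(H,Y)$ with $C(h,\kappa_0(h))=0$ for all $h\in H$.

For $\eta\in\cP(H_m)$ and $\kappa\in\ker(H,Y)$, let $\P_\eta^\kappa\in\cP(\Omega)$ be the measure under which $\omega^m$ has the law $\eta$ and, for $n\ge m$, the conditional law of $y_{n+1}$ given $\omega^n$ is $\kappa(\omega^n)$. We write $\E_\eta^\kappa$ for the expectation, and $h$ in place of the subscript $\delta_h$. For a universally measurable loss $f$ on $\Omega$, let
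\[
A(\eta,\kappa):=\sum_{n\ge m}\E_\eta^\kappa\big[C\big(\omega^n,\kappa(\omega^n)\big)\big],\qquad
\rho_\eta(f):=\sup_{\kappa\in\ker(H,Y)}\big(\E_\eta^\kappa[f]-A(\eta,\kappa)\big),
\]
and $\rho:=\rho_\mu$. If $f$ does not depend on $x$, then
\[
\rho(f)=\sup_{\nu\in\cP(Y^\N)}\bigg(\int f\,\d\nu-\alpha(\nu)\bigg)\quad\text{with}\quad\alpha(\nu):=\inf_{\kappa\in\ker(\mu,\nu)}A(\mu,\kappa),
\]
where $\ker(\mu,\nu)$ consists of all $\kappa$ such that $\P_\mu^\kappa$ has the marginal $\nu$ on $Y^\N$. On losses that are bounded from below, $\rho$ is monotone, cash additive, and convex with $\rho(0)=0$.

For an upper semianalytic function $V$ on $H$, we define
\[
V^C(h):=\sup_{\vartheta\in\cP(Y)}\bigg(\int_YV(hy)\,\vartheta(\d y)-C(h,\vartheta)\bigg)\quad\text{and}\quad\underline V(\omega):=\liminf_{n\to\infty}V(\omega^n).
\]
Thus, $V^C$ is the $C$-transform of \cite{KNS}, applied to the last state. Its values on $H_n$ depend only on the values of $V$ on $H_{n+1}$. Choosing $\vartheta=\kappa_0(h)$, we see that $V\ge0$ implies $V^C\ge0$.

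\begin{definition}
A \emph{reserve} is a Borel function $V\colon H\to(-\infty,\infty]$ that is bounded from below and satisfies $V^C\le V$. A set $N\subset\Omega$ is \emph{negligible} if there is a reserve $Z$ with $0\le Z\le n+1$ on $H_n$ for all $n$ and $\underline Z=\infty$ on $N$. For a function $f$ on $\Omega$, let $\cV(f)$ be the set of all reserves $V$ for which $\{\underline V<f\}$ is negligible. The \emph{iterated $C$-transform} of $f$ is
\[
f^{[C]}(h):=\inf_{V\in\cV(f)}V(h)\quad\text{for }h\in H.
\]
\end{definition}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $f\colon\Omega\to(-\infty,\infty]$ be upper semianalytic and bounded from below.
\begin{enumerate}[a)]
\item The function $f^{[C]}$ is upper semianalytic with $(f^{[C]})^C=f^{[C]}$. For every Borel function $u\ge f^{[C]}$ on $H$, there exists $V\in\cV(f)$ with $V\le u$.
\item For every reference measure $\mu\in\cP(X)$,
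\begin{equation}\label{eq:main}
\rho(f)=\int_Xf^{[C]}\,\d\mu=\min_{V\in\cV(f)}\int_XV\,\d\mu.
\end{equation}
The same holds for $\rho_\eta$ and $\eta$ in place of $\rho$ and $\mu$, for all $m\ge0$ and $\eta\in\cP(H_m)$.
\item If $\rho(\lambda f)<\infty$ for some $\lambda>1$, in particular if $f$ is bounded, then
\begin{equation}\label{eq:pathwise}
\rho(f)=\inf\bigg\{\int_XV\,\d\mu\colon V\text{ is a reserve with }\underline V(\omega)\ge f(\omega)\text{ for all }\omega\in\Omega\bigg\}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof requires four lemmas. The first one collects elementary properties of reserves.

\begin{lemma}\label{lem:basic}\
\begin{enumerate}[a)]
\item Every Borel function $V\ge0$ with $V(hy)\le V(h)$ for all $h,y$ is a reserve. Countable infima and increasing limits of nonnegative reserves $V_j$ are reserves, and so is $\sum_jt_jV_j$ if $t_j>0$ and $\sum_jt_j\le1$.
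\item Countable unions of negligible sets are negligible.
\item If $f$ is universally measurable, $V\in\cV(f)$, and $\eta\in\cP(H_m)$, then $\rho_\eta(f)\le\int V\,\d\eta$. In particular, all elements of $\cV(0)$ are nonnegative.
\end{enumerate}
\end{lemma}

\begin{proof}
The condition $V^C\le V$ means that
\begin{equation}\label{eq:reserve}
\int_YV(hy)\,\vartheta(\d y)\le V(h)+C(h,\vartheta)\quad\text{for all }h\in H\text{ and }\vartheta\in\cP(Y).
\end{equation}
Together with $C\ge0$ and monotone convergence, this gives a). For b), take $\sum_{j\ge1}2^{-j}Z_j$, where $Z_j$ belongs to the $j$-th set. For c), let $A(\eta,\kappa)<\infty$. By \eqref{eq:reserve} and Fatou's lemma, every reserve $V$ satisfies
\[
\E_\eta^\kappa[\underline V]\le\liminf_{n\to\infty}\E_\eta^\kappa[V(\omega^n)]\le\int V\,\d\eta+A(\eta,\kappa).
\]
Applied to $Z$, this shows that negligible sets are $\P_\eta^\kappa$-null. Applied to $V\in\cV(f)$, it then gives the claim.
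\end{proof}

The second lemma shows that the condition at infinity survives countable infima and an application of the $C$-transform. It adapts the upcrossing argument of \cite{SVT}. Since the $C$-transform is not positively homogeneous, gains are added instead of reinvested.

\begin{lemma}\label{lem:levy}
Let $f\colon\Omega\to[0,\infty]$.
\begin{enumerate}[a)]
\item For $j\in\N$, let $V_j\in\cV(f)$, and let $U_j$ be Borel measurable with $V_j^C\le U_j\le V_j$. Then, $U:=\inf_jU_j\in\cV(f)$.
\item If $0\le f_k\uparrow f$ and $V_k\in\cV(f_k)$ for $k\in\N$, then $\liminf_kV_k\in\cV(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) We have $U\ge0$ and $U^C\le V_j^C\le U_j$ for all $j$, so that $U$ is a reserve. Fix rationals $0<a<b$. Put $\tau_0:=0$ and, recursively,
\[
\sigma_k:=\inf\{n\ge\tau_k\colon U(\omega^n)<a\},\qquad\tau_{k+1}:=\inf\{n>\sigma_k\colon V_{j_k}(\omega^n)\ge b\},
\]
where, on $\{\sigma_k<\infty\}$, $j_k$ is the least $j$ with $U_j(\omega^{\sigma_k})<a$. These are Borel stopping times, so that
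\[
Z(\omega^n):=\begin{cases}k(b-a)+a,&\text{if }\tau_k\le n\le\sigma_k,\\ k(b-a)+V_{j_k}(\omega^n),&\text{if }\sigma_k<n<\tau_{k+1},\end{cases}
\]
defines a Borel function $Z\ge0$ on $H$. Let $h=\omega^n$. If $\tau_k\le n<\sigma_k$, then $Z(hy)=Z(h)$ for all $y$. If $\sigma_k\le n<\tau_{k+1}$, then $Z(hy)=k(b-a)+\min\{V_{j_k}(hy),b\}$ for all $y$, and hence
\[
Z^C(h)\le k(b-a)+V_{j_k}^C(h)\le k(b-a)+U_{j_k}(h)\le Z(h).
\]
Therefore, $Z$ is a reserve. Since $\tau_k\ge k$, we have $Z\le b(n+1)$ on $H_n$. On the set
\[
N_{a,b}:=\{\underline U<a\}\cap\bigcap_{j}\{\underline{V_j}>b\},
\]
all $\tau_k$ are finite, and $Z(\omega^n)\ge k(b-a)$ for $n\ge\tau_k$. The reserve $Z/(1+b)$ thus shows that $N_{a,b}$ is negligible. The set $\{\underline U<f\}$ is covered by the countably many negligible sets $N_{a,b}$ and $\{\underline{V_j}<f\}$.

b) By a), $W_k:=\inf_{j\ge k}V_j\in\cV(f_k)$. The increasing limit $W$ of the $W_k$ is a reserve, and $\{\underline W<f\}\subset\bigcup_k\{\underline{W_k}<f_k\}$.
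\end{proof}

Next, we describe the loss by functions of the history, following the usual proof of Choquet's capacitability theorem. Let $\Sigma$ be the set of all finite sequences $s=(s_1,\dots,s_l)$ in $\N=\{1,2,\dots\}$, including the empty one, and let $sk$ be the sequence $s$ followed by $k\in\N$.

\begin{lemma}\label{lem:unfold}
Let $f\colon\Omega\to[0,\infty]$ be upper semianalytic. Then, there are functions $f_s\colon\Omega\to[0,\infty]$ and $g_s\in\cV(f_s)$, $s\in\Sigma$, such that
\begin{enumerate}[(i)]
\item $f_\emptyset=f$, and $f_{sk}\uparrow f_s$ as $k\to\infty$ for all $s\in\Sigma$,
\item $g_s\le s_1$ for $s\ne\emptyset$,
\item $\limsup_{n\to\infty}g_{(\gamma_1,\dots,\gamma_{n+1})}(\omega^{m+n})\le f(\omega)$ for all $\omega\in\Omega$, $\gamma\in\N^\N$, and $m\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\{(\omega,r)\in\Omega\times[0,\infty)\colon r\le f(\omega)\}$ is analytic and nonempty. Hence, it is the range of a continuous map $(\phi,\psi)$ on $\N^\N$. Fix compatible metrics on $X$ and $Y$, and let $d_n$ be the maximum metric on $H_n$. For $s=(s_1,\dots,s_l)$, put $K_s:=\{\beta\in\N^\N\colon\beta_i\le s_i\text{ for }i\le l\}$ and $\psi_s:=\psi\wedge s_1$, where $\psi_\emptyset:=\psi$. With $\sup\emptyset:=0$, define
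\begin{align*}
f_s(\omega)&:=\sup\{\psi_s(\beta)\colon\beta\in K_s,\ \phi(\beta)=\omega\},\\
g_s(h)&:=\sup\{\psi_s(\beta)\colon\beta\in K_s,\ d_n(\phi(\beta)^n,h)<2^{-n}\}\quad\text{for }h\in H_n.
\end{align*}
Properties (i) and (ii) are immediate. The function $g_s$ is lower semicontinuous with $g_s(hy)\le g_s(h)$ and $g_s(\omega^n)\ge f_s(\omega)$, so that $g_s\in\cV(f_s)$.

Suppose that the limit superior in (iii) exceeds $r\ge0$. Then, for infinitely many $n$, there is $\beta^{(n)}\in K_{(\gamma_1,\dots,\gamma_{n+1})}$ with $\psi(\beta^{(n)})>r$ and $d_{m+n}(\phi(\beta^{(n)})^{m+n},\omega^{m+n})<2^{-n}$. Each coordinate of $\beta^{(n)}$ is bounded in $n$, so that a subsequence converges to some $\beta\in\N^\N$. By continuity, $\phi(\beta)=\omega$ and $\psi(\beta)\ge r$. Hence, $f(\omega)\ge r$.
\end{proof}

The last lemma is Moschovakis' theorem on coanalytic inductive definitions, written for functions, cf.\ \cite[Section 7C]{Mos}. We include the short proof.

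\begin{lemma}\label{lem:fix}
Let $S$ be a Borel space and $\Phi$ be a monotone map from the set of upper semianalytic functions $S\to[0,\infty]$ to itself. Assume that $(t,z)\mapsto\Phi(v(t,\cdot))(z)$ is upper semianalytic for every Borel space $T$ and every upper semianalytic $v\colon T\times S\to[0,\infty]$. Then, there are an upper semianalytic function $w\ge0$ with $\Phi w=w$ and Borel functions $w_\xi\ge0$, indexed by the countable ordinals, such that
\begin{enumerate}[(i)]
\item $w_0=\infty$, $\Phi w_\xi\le w_{\xi+1}$, and $w_\xi=\inf_{\zeta<\xi}w_\zeta$ if $\xi$ is a limit ordinal,
\item for every Borel function $u\ge w$, there is a countable ordinal $\xi$ with $w_\xi\le u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Refining the topology without changing the Borel sets, we may assume that $S$ is Polish. Let $R:=S\times\Q_{>0}$ with discrete second factor. For a coanalytic set $B\subset R$, the function $w_B(z):=\inf\{q\colon(z,q)\in B\}$ is upper semianalytic, and it is Borel if $B$ is. Put
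\[
\Gamma(B):=\{(z,q)\in R\colon\Phi w_B(z)<q\},
\]
so that $w_{\Gamma(B)}=\Phi w_B$. The map $\Gamma$ is monotone. Moreover, if $B\subset T\times R$ is coanalytic with sections $B_t$, then $\{(t,r)\colon r\in\Gamma(B_t)\}$ is coanalytic.

Let $W\subset2^\N\times2^\N\times R$ be a coanalytic set whose sections $W_a$, $a\in2^\N$, run through all coanalytic subsets of $2^\N\times R$, cf.\ \cite[26.1]{Kec}. Write $\aleph_1$ for the first uncountable ordinal. By \cite[Theorems 34.4 and 35.23]{Kec}, there is a rank $\|\cdot\|\colon W\to\aleph_1$, which we extend by $\|p\|:=\aleph_1$ for $p\notin W$, with the following properties: the relation $\|p'\|<\|p\|$ is coanalytic, the set $\{p\colon\|p\|<\xi\}$ is Borel for every countable $\xi$, and every analytic subset of $W$ lies in one of these Borel sets. Consequently,
\[
D:=\Big\{(a,r)\in2^\N\times R\colon r\in\Gamma\big(\{r'\colon\|(a,a,r')\|<\|(a,a,r)\|\}\big)\Big\}
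\]
is coanalytic, say $D=W_{a_0}$. Put $|r|:=\|(a_0,a_0,r)\|$, $Q_\xi:=\{r\colon|r|<\xi\}$ for $\xi\le\aleph_1$, and $Q:=Q_{\aleph_1}$. Then,
\[
r\in Q\iff(a_0,r)\in D\iff r\in\Gamma(Q_{|r|}).
\]
This implies $Q_{\xi+1}\subset\Gamma(Q_\xi)$ for countable $\xi$, and $Q=\Gamma(Q)$. Hence, $w:=w_Q$ is a fixed point of $\Phi$, and the functions $w_\xi:=w_{Q_\xi}$ satisfy (i). If $u\ge w$ is Borel, then $\{(z,q)\colon u(z)<q\}$ is a Borel subset of $\Gamma(Q)=Q$. It is therefore contained in $Q_\xi$ for some countable $\xi$, which gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Adding a constant, we may assume that $f\ge0$. Take $f_s$ and $g_s$ from Lemma \ref{lem:unfold}, and define, for upper semianalytic $v\colon\Sigma\times H\to[0,\infty]$,
\begin{equation}\label{eq:Phi}
\Phi v(s,h):=\min\Big\{g_s(h),\ v(s,\cdot)^C(h),\ \sup_{k\in\N}v(sk,h)\Big\}\ge0.
\end{equation}
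By (S1), Lemma \ref{lem:fix} applies and yields functions $w$ and $w_\xi$. We show that $f^{[C]}=w(\emptyset,\cdot)$.

\smallskip
\emph{Step 1. For every Borel function $u\ge w(\emptyset,\cdot)$, there is $V\in\cV(f)$ with $V\le u$.}

Extend $u$ by $\infty$ to all $(s,h)$ with $s\ne\emptyset$. By Lemma \ref{lem:fix} (ii), it suffices to prove, by induction on $\xi$, that for every $s\in\Sigma$ some element of $\cV(f_s)$ lies below $w_\xi(s,\cdot)$. For $\xi=0$, take $g_s$. For a limit ordinal, take a countable infimum and use Lemma \ref{lem:levy} a). Now, suppose that $V_s\in\cV(f_s)$ and $V_s\le w_\xi(s,\cdot)$ for all $s\in\Sigma$. Fix $s$. By both parts of Lemma \ref{lem:levy},
\[
V:=\min\Big\{g_s,\ V_s,\ \liminf_{k\to\infty}V_{sk}\Big\}\in\cV(f_s).
\]
We have $V^C\le V\le\min\{g_s,\sup_kw_\xi(sk,\cdot)\}$ and $V^C\le V_s^C\le w_\xi(s,\cdot)^C$. Hence,
\[
V^C\le\Phi w_\xi(s,\cdot)\le w_{\xi+1}(s,\cdot).
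\]
The Borel function $U:=V\wedge w_{\xi+1}(s,\cdot)$ thus satisfies $V^C\le U\le V$. By Lemma \ref{lem:levy} a), $U\in\cV(f_s)$, which completes the induction.

\smallskip
\emph{Step 2. For $\eta\in\cP(H_m)$, we have $\int w(\emptyset,\cdot)\,\d\eta\le\rho_\eta(f)$.}

Fix $K\in\N$ and $\eps>0$. We recursively construct measures $\eta_n\in\cP(H_{m+n})$, Borel maps $\sigma_n\colon H_{m+n}\to\N^{n+1}$, and the restrictions to $H_{m+n}$ of a kernel $\kappa$. We abbreviate $v_n(h):=w(\sigma_n(h),h)$. Put $\eta_0:=\eta$, let $\kappa:=\kappa_0$ on $H_j$ for $j<m$, and choose $\sigma_0\colon H_m\to\{1,\dots,K\}$ such that
\[
v_0\ge\max_{k\le K}w(k,\cdot)-\eps\quad\eta\text{-almost surely}.
\]
The sequence $\sigma_{n+1}(hy)$ will always extend $\sigma_n(h)$. Since $w(s,\cdot)\le g_s\le s_1$, all values of $w$ that occur in the construction lie in $[0,K]$.

Let $\eta_n$ and $\sigma_n$ be given. Since $w(s,\cdot)\le w(s,\cdot)^C$, (S2) provides $\kappa$ on $H_{m+n}$ with
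\[
\int_Yw(\sigma_n(h),hy)\,\kappa(h,\d y)-C\big(h,\kappa(h)\big)\ge v_n(h)-\eps2^{-n-1}\quad\text{for }\eta_n\text{-almost all }h.
\]
Put $\eta_{n+1}:=\eta_n\otimes\kappa$. Since $w(s,\cdot)\le\sup_kw(sk,\cdot)$, (S2) provides a Borel map $k\colon H_{m+n+1}\to\N$ such that $\sigma_{n+1}(hy):=\sigma_n(h)k(hy)$ satisfies
\[
v_{n+1}(hy)\ge w(\sigma_n(h),hy)-\eps2^{-n-1}\quad\text{for }\eta_{n+1}\text{-almost all }hy.
\]
The measure $\eta_n$ is the law of $\omega^{m+n}$ under $\P_\eta^\kappa$. Integrating and summing, we find that
\[
\E_\eta^\kappa\big[v_n(\omega^{m+n})\big]\ge\int v_0\,\d\eta-2\eps+\sum_{i<n}\int C\big(h,\kappa(h)\big)\,\eta_i(\d h)\quad\text{for all }n.
\]
In particular, $A(\eta,\kappa)\le K+2\eps$. For each $\omega$, the sequences $\sigma_n(\omega^{m+n})$ are initial segments of a single $\gamma\in\N^\N$. Hence, $\limsup_nv_n(\omega^{m+n})\le f(\omega)$ by Lemma \ref{lem:unfold} (iii). Since $v_n\le K$, the reverse Fatou lemma gives
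\[
\rho_\eta(f)\ge\E_\eta^\kappa[f]-A(\eta,\kappa)\ge\int\max_{k\le K}w(k,\cdot)\,\d\eta-3\eps.
\]
It remains to let $\eps\downarrow0$ and $K\to\infty$, and to use $w(\emptyset,\cdot)\le\sup_kw(k,\cdot)$.

\smallskip
\emph{Step 3. Proof of a) and b).}

By Step 2 and Lemma \ref{lem:basic} c),
\[
\int w(\emptyset,\cdot)\,\d\eta\le\rho_\eta(f)\le\int V\,\d\eta\quad\text{for all }V\in\cV(f).
\]
Since $w(\emptyset,\cdot)$ is universally measurable, it has a Borel majorant $u$ that agrees with it $\eta$-almost surely. For the reserve $V\le u$ from Step 1, both inequalities are equalities. The choice $\eta=\delta_h$ shows that $w(\emptyset,\cdot)=f^{[C]}$. This proves b), the measurability of $f^{[C]}$, and the second statement in a). By \eqref{eq:Phi}, $f^{[C]}\le(f^{[C]})^C$. Conversely, $(f^{[C]})^C\le V^C\le V$ for all $V\in\cV(f)$, so that $(f^{[C]})^C\le f^{[C]}$.

\smallskip
\emph{Step 4. Proof of c).}

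The inequality $\le$ in \eqref{eq:pathwise} follows from b). The map $t\mapsto\rho(tf)$ is convex and finite on $[0,\lambda]$, and therefore continuous at $1$. For $t\in(1,\lambda)$, choose $V\in\cV(tf)$ with $\int V\,\d\mu=\rho(tf)$, and let $Z$ be a reserve that shows the negligibility of $\{\underline V<tf\}$. Then, $W:=t^{-1}V+(1-t^{-1})Z$ is a reserve with $\underline W\ge f$ on all of $\Omega$ and
\[
\int_XW\,\d\mu\le t^{-1}\rho(tf)+1-t^{-1}.
\]
The claim follows by letting $t\downarrow1$.
\end{proof}

\begin{remark}\
\begin{enumerate}[a)]
\item The proof yields a value iteration. Let $\Phi^0:=\infty$ and $\Phi^{\xi+1}:=\Phi(\Phi^\xi)$, with infima at limit ordinals. By induction, $w\le\Phi^\xi\le w_\xi$. Hence, for every $\mu$, there is a countable $\xi$ with $\rho(f)=\int\Phi^\xi(\emptyset,\cdot)\,\d\mu$. The integrand is obtained from the functions $g_s$ by countably many $C$-transforms, infima, and suprema.
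\item An analytic set $N\subset\Omega$ is negligible if and only if $\P_h^\kappa(N)=0$ whenever $A(\delta_h,\kappa)<\infty$. One direction was shown in the proof of Lemma \ref{lem:basic}. For the other one, $f:=\infty\cdot\one_N$ satisfies $f^{[C]}=0$ by Theorem \ref{thm:main} b), and part a) with $u=0$ gives $0\in\cV(f)$.
\end{enumerate}
\end{remark}

We conclude this section by relating Theorem \ref{thm:main} to the finite-horizon formulas.

\begin{corollary}\label{cor:static}\
\begin{enumerate}[a)]
\item Let $f(\omega)=g(\omega^N)$, where $g$ is upper semianalytic and bounded from below on $H_N$. Then, on $X$, the function $f^{[C]}$ is the $N$-fold transform $g^{C\cdots C}$.
\item Let $f$ be bounded and upper semianalytic, and let $g\colon Y\to[-\infty,\infty]$ be Borel measurable with $\int g^-\,\d(\mu\kappa_0)<\infty$. With $G(x,y):=g(y)+f^{[C]}(x,y)$ on $H_1$,
\[
\rho\big(g(y_1)+f\big)=\int_XG^C\,\d\mu.
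\]
\end{enumerate}
\end{corollary}

\begin{proof}
a) For $h\in H_N$, we have $f^{[C]}(h)=\rho_{\delta_h}(f)=g(h)$. Now apply $f^{[C]}=(f^{[C]})^C$ at the dates $N-1,\dots,0$.

b) We first optimize over the kernels after the first period. Theorem \ref{thm:main} b), applied to $\eta=\mu\otimes\kappa$, gives
\[
\rho\big(g(y_1)+f\big)=\sup_\kappa\int_X\bigg(\int_YG(x,y)\,\kappa(x,\d y)-C\big(x,\kappa(x)\big)\bigg)\,\mu(\d x),
\]
where $\kappa\in\ker(X,Y)$ runs through all kernels for which $\ell_\kappa(x):=\int g^-\,\d\kappa(x)+C(x,\kappa(x))$ is $\mu$-integrable. The negative part of $G^C$ is integrable, since $G^C\ge-\ell_{\kappa_0}-\|f\|_\infty$, and the inequality $\le$ follows. For the converse, (S2) gives a kernel $\kappa$ for which the integrand is almost surely at least $\min\{G^C-\eps,1/\eps\}>-\infty$. In particular, $\ell_\kappa<\infty$ almost surely. Use $\kappa$ on $\{\ell_\kappa\le j\}$ and $\kappa_0$ elsewhere, and let first $j\to\infty$ and then $\eps\downarrow0$.
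\end{proof}

For $f=0$, part b) is \eqref{eq:static} for all losses considered in \cite[Theorem 2.1]{KNS}. Indeed, a one-period cost fits into our setting after putting $C(h,\cdot):=0$ for $h\notin X$ and on the $\mu$-null set where $C(x,\kappa_0(x))\ne0$.

\section{Transport costs with a budget constraint}\label{sec:ball}

In this section, we restrict the total cost instead of penalizing it. In contrast to Theorem \ref{thm:main} c), the resulting pathwise duality needs no integrability assumption.

\begin{theorem}\label{thm:ball}
Assume that $C(h,\cdot)$ is convex for all $h\in H$ or that $\mu$ is atomless. Let $f\colon Y^\N\to(-\infty,\infty]$ be upper semianalytic and bounded from below. Then, for all $r>0$,
\begin{equation}\label{eq:ball}
\sup_{\alpha(\nu)\le r}\int f\,\d\nu=\inf_{\lambda>0}\bigg(\lambda r+\int_Xf^{[\lambda C]}\,\d\mu\bigg)=\inf_{(\lambda,V)}\bigg(\lambda r+\int_XV\,\d\mu\bigg),
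\end{equation}
where the last infimum is taken over all $\lambda>0$ and all reserves $V$ for the cost $\lambda C$ with $\underline V\ge f$ on all of $\Omega$. The common value is continuous in $r>0$.
\end{theorem}

\begin{proof}
We may assume that $f\ge0$. For $t\ge0$, let $v(t):=\sup\{\E_\mu^\kappa[f]\colon A(\mu,\kappa)\le t\}\in[0,\infty]$. We first show that the nondecreasing function $v$ is concave. Let $\kappa_1,\kappa_2$ have finite cost, and let $\theta\in(0,1)$.

In the convex case, put $\P:=\theta\P_\mu^{\kappa_1}+(1-\theta)\P_\mu^{\kappa_2}$. On each $H_n$, let $p\colon H_n\to[0,1]$ be a Borel density of the marginal of $\theta\P_\mu^{\kappa_1}$ with respect to the marginal of $\P$. The kernel $\kappa:=p\kappa_1+(1-p)\kappa_2$ satisfies $\P_\mu^\kappa=\P$ and, by convexity, $A(\mu,\kappa)\le\theta A(\mu,\kappa_1)+(1-\theta)A(\mu,\kappa_2)$.

In the atomless case, fix $K\in\N$. By Lyapunov's convexity theorem, there is a Borel set $B\subset X$ that carries the fraction $\theta$ of the $\mu$-integral of each of the four functions $x\mapsto\E_x^{\kappa_i}[f\wedge K]$ and $x\mapsto A(\delta_x,\kappa_i)$, $i=1,2$. Use $\kappa_1$ if $x\in B$ and $\kappa_2$ otherwise, and let $K\to\infty$. In both cases, concavity follows.

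By Theorem \ref{thm:main} b), the risk measure $\rho^\lambda$ for the cost $\lambda C$ satisfies
\[
\int_Xf^{[\lambda C]}\,\d\mu=\rho^\lambda(f)=\sup_{t\ge0}\big(v(t)-\lambda t\big).
\]
Thus, all three terms in \eqref{eq:ball} are at least $v(r)$. If $v$ is infinite somewhere, then $v=\infty$ on $(0,\infty)$, and we are done. Otherwise, $v$ is continuous on $(0,\infty)$. The left-hand side of \eqref{eq:ball} is at most $v(t)$ for all $t>r$, and hence equal to $v(r)$. Let $\lambda_0\ge0$ be a supergradient of $v$ at $r$. For $\lambda>\lambda_0$, we obtain
\[
\lambda r+\rho^\lambda(f)\le v(r)+(\lambda-\lambda_0)r,
\]
which proves the first equality. If $\lambda>\lambda'>\lambda_0$, then $\rho^\lambda(\frac\lambda{\lambda'}f)=\frac\lambda{\lambda'}\rho^{\lambda'}(f)<\infty$. Hence, Theorem \ref{thm:main} c) applies to $\lambda C$ for every $\lambda>\lambda_0$, and the second equality follows.
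\end{proof}

\section{Examples and applications}\label{sec:examples}

We now specialize the results to two classes of costs, and then discuss the hypotheses of Theorem \ref{thm:main}.

\subsection{Causal Wasserstein uncertainty}
Let $(E,d)$ be a Polish metric space, $p\ge1$, and $\gamma\in\cP(E^\N)$ be the law of a reference process with Borel transition kernels $\gamma(\,\cdot\,|a_1,\dots,a_n)$. A law $\pi$ of a sequence $(a_n,b_n)_{n\in\N}$ in $E\times E$ is a causal transport of $\gamma$ if, for all $n\ge0$, the conditional law of $a_{n+1}$ given $(a_i,b_i)_{i\le n}$ is $\gamma(\,\cdot\,|a_1,\dots,a_n)$, cf.\ \cite{BBLZ}. Let $\mathcal T(\nu)$ be the infimum of $\int\sum_nd(a_n,b_n)^p\,\d\pi$ over all causal transports under which $(b_n)_{n\in\N}$ has the law $\nu$.

Let $X$ be a singleton and $Y:=E\times E$. For $h=(a_i,b_i)_{i\le n}$, put $C(h,\vartheta):=\int d^p\,\d\vartheta$ if the first marginal of $\vartheta$ is $\gamma(\,\cdot\,|a_1,\dots,a_n)$, and $C(h,\vartheta):=\infty$ otherwise. This cost is convex in $\vartheta$ and vanishes at the diagonal coupling. By disintegration, the measures $\P_\mu^\kappa$ of finite cost are exactly the causal transports of finite cost. By (S2), for $V$ bounded from below,
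\begin{equation}\label{eq:causal}
V^{\lambda C}(h)=\int_E\sup_{b\in E}\Big(V\big(h\,(a,b)\big)-\lambda d(a,b)^p\Big)\,\gamma(\d a|a_1,\dots,a_n).
\end{equation}
Hence, for every Borel loss $f$ on $E^\N$ that is bounded from below and every $r>0$, Theorem \ref{thm:ball}, including the continuity in $r$, yields
\[
\sup_{\mathcal T(\nu)\le r}\int f\,\d\nu=\inf_{(\lambda,V)}\big(\lambda r+V(h_0)\big).
\]
Here, $h_0$ is the initial history, $\lambda>0$, and $V$ runs through all Borel functions that are bounded from below, dominate \eqref{eq:causal}, and satisfy $\underline V\ge f(b_1,b_2,\dots)$ on every path. No continuity of $f$ or of the transition kernels is required.

\subsection{Martingale constraints}
Let $X=Y=\R^d$, write $y_0:=x$, and let $c\colon\R^d\to[0,\infty)$ be Borel measurable with $c(0)=0$. For $h=(y_0,\dots,y_n)$, put $C(h,\vartheta):=\int c(y-y_n)\,\vartheta(\d y)$ if $\vartheta$ has a finite first moment and barycenter $y_n$, and $C(h,\vartheta):=\infty$ otherwise. This is the sequential version of the martingale penalty in \cite[Section 4.4]{KNS}. For Borel functions $u\colon\R^d\to(-\infty,\infty]$ and $\theta\colon H\to\R^d$, let
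\[
G^{u,\theta}(\omega^n):=u(y_0)+\sum_{i<n}\Big(\theta(\omega^i)\cdot(y_{i+1}-y_i)+c(y_{i+1}-y_i)\Big).
\]

\begin{proposition}
Let $f$ be as in Theorem \ref{thm:main} c). Then, $\rho(f)$ is the infimum of $\int u\,\d\mu$ over all Borel pairs $(u,\theta)$ such that $G^{u,\theta}$ is bounded from below and $\liminf_nG^{u,\theta}(\omega^n)\ge f(\omega)$ for all $\omega\in\Omega$.
\end{proposition}

\begin{proof}
If $G^{u,\theta}$ is bounded from below, it is a reserve. By \eqref{eq:pathwise}, it thus suffices to dominate a given reserve $V$ by some $G^{u,\theta}$ with $u=V|_X$. For $h=(y_0,\dots,y_n)$ with $V(h)<\infty$ and $z\in\R^d$, let
\[
\pi(h,z):=\sup\sum_it_i\Big(V\big(h\,(y_n+z_i)\big)-V(h)-c(z_i)\Big),
\]
where the supremum is taken over all finite, possibly empty, families with $t_i>0$ and $\sum_it_iz_i=z$. Then, $\pi>-\infty$ is upper semianalytic, and superadditive and positively homogeneous in $z$. Applying \eqref{eq:reserve} to finitely supported measures gives $\pi(h,0)=0$. By superadditivity, $\pi$ is real-valued.

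We construct $\theta(h)$ with $\theta(h)\cdot z\ge\pi(h,z)$ for all $z$ by the Hahn--Banach argument. Suppose that Borel coordinates $\theta_1,\dots,\theta_{j-1}$ have been found such that the associated linear form $L_h$ dominates $\pi(h,\cdot)$ on $F:=\operatorname{span}(e_1,\dots,e_{j-1})$. By superadditivity,
\[
a(h):=\sup_{z\in F}\big(\pi(h,z+e_j)-L_h(z)\big)\le\inf_{z\in F}\big(L_h(z)-\pi(h,z-e_j)\big)=:b(h),
\]
and every $\theta_j(h)\in[a(h),b(h)]$ extends the domination to $F+\R e_j$. Since $a$ and $-b$ are upper semianalytic, Lusin's separation theorem gives Borel sets $B_q$ with $\{a>q\}\subset B_q\subset\{b\ge q\}$ for $q\in\Q$. We take $\theta_j(h):=\sup\{q\colon h\in B_q\}$. Finally, put $\theta:=0$ on $\{V=\infty\}$. If $V(y_0)<\infty$, induction gives $V(\omega^n)\le G^{u,\theta}(\omega^n)<\infty$ for all $n$. Otherwise, $G^{u,\theta}(\omega^n)=\infty$ for all $n$.
\end{proof}

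\subsection{Sharpness of the assumptions}
In the following examples, $X=\{h_0\}$ is a singleton. The first one shows that $\lambda>1$ cannot be replaced by $\lambda=1$ in Theorem \ref{thm:main} c). In particular, negligible sets cannot be omitted from the definition of $f^{[C]}$.

\begin{example}\label{ex:gap}
Let $Y=\{0,1,2\}$, $h_n\in H_n$ be the history consisting of $n$ zeros, $p_n:=2^{-n-2}$, and $\vartheta_n:=(1-p_n)\delta_0+p_n\delta_1$. Put $C(h_n,\vartheta_n):=1$ for $n\ge0$, $C(h,\delta_2):=0$ for all $h$, and $C:=\infty$ otherwise. Let $f:=1/p_n$ on the paths that start with $h_n1$, $f:=1$ on the path $(0,0,\dots)$, and $f:=0$ elsewhere.

Since $\prod_n(1-p_n)\ge\frac12$, a kernel of finite cost uses $\vartheta_n$ for finitely many periods and then switches to $\delta_2$. In each of these periods, the expected loss equals the expected cost. Hence, $\rho(f)=0$. On the other hand, let $V$ be a reserve with $\underline V\ge f$ everywhere. By Lemma \ref{lem:basic} c), $V\ge0$ and $V(h_n1)\ge1/p_n$. By \eqref{eq:reserve}, it follows that $V(h_n)\ge(1-p_n)V(h_{n+1})$, so that $V(h_0)\ge\frac12\liminf_nV(h_n)\ge\frac12$.
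\end{example}

\begin{example}
Formula \eqref{eq:main} can fail for the indicator of a coanalytic set. Let $\phi\colon\N^\N\to[0,1]$ be continuous with non-Borel range $R$, and let $Y:=\N^\N\sqcup[0,1]$. Put $C(h,\cdot):=0$ on the Borel set $\{\frac12(\delta_\beta+\delta_{\phi(\beta)})\colon\beta\in\N^\N\}$ and $C(h,\cdot):=\infty$ elsewhere. For $f:=\one_{[0,1]\setminus R}(y_1)$, we have $\rho(f)=0$. If $V\in\cV(f)$, then the Borel set $\{y\in[0,1]\colon V(h_0y)\ge1\}$ contains $[0,1]\setminus R$ by Lemma \ref{lem:basic} c). It therefore meets $R$, and \eqref{eq:reserve} gives $V(h_0)\ge\frac12$.
\end{example}

\begin{example}
Formula \eqref{eq:main} can fail without a lower bound on the loss. Let $Y=\R$, $f:=y_1$, and $C(h,\vartheta):=0$ if $\vartheta$ has mean zero and $C(h,\vartheta):=\infty$ otherwise. Then, $\rho(f)=0$. Every $V\in\cV(f)$ is bounded from below with $V(h_0y)\ge y$. Testing \eqref{eq:reserve} with $(1-\frac1k)\delta_1+\frac1k\delta_{1-k}$ and letting $k\to\infty$ gives $V(h_0)\ge1$. For this reason, the unbounded part of the loss is treated separately in Corollary \ref{cor:static} b).
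\end{example}

\section{Finite-horizon approximation}\label{sec:approx}

For computations, it is natural to allow deviations from $\kappa_0$ during the first $N$ periods only. For a bounded Borel loss $f$ on $\Omega$, this amounts to replacing $f$ by
\[
f_N(\omega):=\E_{\omega^N}^{\kappa_0}[f].
\]
By Corollary \ref{cor:static} a), $\rho(f_N)$ is the integral of an $N$-fold $C$-transform. We now characterize the costs for which this approximation converges.

If $\vartheta,\vartheta'\in\cP(Y)$ have the densities $p,q$ with respect to $\vartheta+\vartheta'$, let
\[
\Delta(\vartheta,\vartheta'):=\int(p-q)^2\,\d(\vartheta+\vartheta')\in[0,2].
\]
Since $p+q=1$, this number lies between the squared Hellinger distance $\int(\sqrt p-\sqrt q)^2\,\d(\vartheta+\vartheta')$ and twice that value. The probabilistic ingredients of the next theorem are versions of the classical criteria of Kakutani \cite{Kak} and of Kabanov, Liptser, and Shiryaev, see \cite[Chapters IV and V]{JS}.

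\begin{theorem}\label{thm:hellinger}
The following statements are equivalent.
\begin{enumerate}[(i)]
\item $\rho(f_N)\to\rho(f)$ for every bounded Borel function $f$ on $\Omega$.
\item For every kernel $\kappa$ with $A(\mu,\kappa)<\infty$,
\[
\sum_{n\ge0}\Delta\big(\kappa(\omega^n),\kappa_0(\omega^n)\big)<\infty\quad\P_\mu^\kappa\text{-almost surely}.
\]
\end{enumerate}
If they fail, there is a bounded Borel function $f$ with $f_N=0$ for all $N$ and $\rho(f)>0$. If $C(h,\vartheta)=C(\vartheta)$ and $\kappa_0(h)=\vartheta_0$ do not depend on $h$, they are also equivalent to
\begin{enumerate}
\item[(iii)] $C\ge c\,\Delta(\,\cdot\,,\vartheta_0)$ for some constant $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a kernel $\kappa$, choose a jointly Borel density $p(h,y)\in[0,1]$ of $\kappa(h)$ with respect to $\kappa(h)+\kappa_0(h)$, cf.\ \cite[V.58]{DM}. Put $\chi_h:=2p(h,\cdot)-1$ and $e(h):=\Delta(\kappa(h),\kappa_0(h))$. Then, $e$ is Borel measurable and
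\begin{equation}\label{eq:chi}
\int\chi_h\,\d\kappa(h)-\int\chi_h\,\d\kappa_0(h)=e(h)=\int\chi_h^2\,\d\kappa(h)+\int\chi_h^2\,\d\kappa_0(h).
\end{equation}

Suppose that (ii) fails for $\kappa$, and define
\[
D_n:=\sum_{i<n}e(\omega^i),\qquad M_n:=\sum_{i<n}\bigg(\chi_{\omega^i}(y_{i+1})-\int\chi_{\omega^i}\,\d\kappa_0(\omega^i)\bigg).
\]
By \eqref{eq:chi}, $(M_n-D_n)_{n\ge0}$ is a square integrable martingale under $\P_\mu^\kappa$, whose predictable quadratic variation is at most $D_n$. For every $h\in H_N$, the same is true for $(M_n-M_N)_{n\ge N}$ under $\P_h^{\kappa_0}$. By the strong law for martingales \cite[12.13 and 12.14]{Wil}, these martingales are almost surely $o(D_n)$ on $\{D_n\to\infty\}$. Hence, the Borel set
\[
B:=\{D_n\to\infty\text{ and }M_n/D_n\to1\}
\]
satisfies $\P_\mu^\kappa(B)>0$ and $\P_h^{\kappa_0}(B)=0$ for all $h\in H$. For $f:=K\one_B$, we get $f_N=0$ for all $N$, whereas $\rho(f)\ge K\P_\mu^\kappa(B)-A(\mu,\kappa)>0$ if $K$ is large.

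Now assume (ii). For a kernel $\kappa$, let $\kappa^N$ agree with $\kappa$ on $H_n$ for $n<N$ and with $\kappa_0$ for $n\ge N$. Then, $\E_\mu^\kappa[f_N]=\E_\mu^{\kappa^N}[f]$ and $A(\mu,\kappa^N)\le A(\mu,\kappa)$, so that
\[
\E_\mu^{\kappa^N}[f]-A(\mu,\kappa)\le\rho(f_N)\le\rho(f).
\]
It therefore suffices to show that $\P_\mu^{\kappa^N}\to\P_\mu^\kappa$ in total variation if $A(\mu,\kappa)<\infty$. Write $\|P-Q\|:=\sup_B|P(B)-Q(B)|$. Fix $\eps>0$, and put
\[
\tau:=\inf\bigg\{n\ge N\colon\sum_{i=N}^ne(\omega^i)>\eps\bigg\}.
\]
Let $\kappa'$ agree with $\kappa$ at the dates $n<\tau$ and with $\kappa_0$ at the dates $n\ge\tau$. The measures $\P_\mu^\kappa$ and $\P_\mu^{\kappa'}$ agree on $\{\tau=\infty\}$, so that $\|\P_\mu^\kappa-\P_\mu^{\kappa'}\|\le\P_\mu^\kappa(\tau<\infty)$.

The kernels $\kappa'$ and $\kappa^N$ differ only at the dates $N\le n<\tau$. Hence, the sum of the terms $\Delta(\kappa'(\omega^n),\kappa^N(\omega^n))$ is at most $\eps$ on every path. Since $\log t\le t-1$, the relative entropy of any $\vartheta$ with respect to $\frac12(\vartheta+\vartheta')$ is at most $\frac12\Delta(\vartheta,\vartheta')$. Let $\bar\kappa:=\frac12(\kappa'+\kappa^N)$. By the chain rule, both $\P_\mu^{\kappa'}$ and $\P_\mu^{\kappa^N}$ have relative entropy at most $\eps/2$ with respect to $\P_\mu^{\bar\kappa}$. Pinsker's inequality gives $\|\P_\mu^{\kappa'}-\P_\mu^{\kappa^N}\|\le\sqrt\eps$. Altogether,
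\[
\big\|\P_\mu^\kappa-\P_\mu^{\kappa^N}\big\|\le\sqrt\eps+\P_\mu^\kappa\bigg(\sum_{n\ge N}e(\omega^n)>\eps\bigg).
\]
By (ii), the last term tends to zero as $N\to\infty$, and (i) follows.

In the homogeneous case, (iii) clearly implies (ii). If (iii) fails, there are $\vartheta_j\in\cP(Y)$, $j\in\N$, with $C(\vartheta_j)<2^{-j}\Delta_j$, where $\Delta_j:=\Delta(\vartheta_j,\vartheta_0)\in(0,2]$. For $j=1,2,\dots$, use $\vartheta_j$ during $\lceil1/\Delta_j\rceil$ consecutive periods. The $j$-th block contributes at least $1$ to the series in (ii) and at most $3\cdot2^{-j}$ to the cost. Hence, (ii) fails.
\end{proof}

\begin{example}
The relative entropy with respect to $\vartheta_0$ dominates the squared Hellinger distance, and therefore satisfies (iii). In contrast, let $Y=\R^d$ and $C(\vartheta)=\mathcal W_p(\vartheta_0,\vartheta)^p$, where $\vartheta_0$ is arbitrary. For every $\delta>0$, some translate of the lattice $\delta\mathbb Z^d$ is $\vartheta_0$-null. Rounding to this translate produces a measure $\vartheta$ with $\Delta(\vartheta,\vartheta_0)=2$ and $C(\vartheta)\le(\delta\sqrt d)^p$. Thus, (iii) fails for every such Wasserstein cost. There are then bounded Borel losses whose truncations all vanish, although their risk, which is given by Theorem \ref{thm:main}, is positive.
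\end{example}

\end{document}
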